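# A SHORT PROOF OF THE CONSISTENCY OF BARRON ESTIMATES IN REDUCED DIVERGENCES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main results of Hobza (2005) on the reduced $\phi$-divergence of the Barron estimate, that is, the divergence computed on the cells of the partition. The proof uses convexity and one Chernoff bound. It requires that the smallest expected cell count grow faster than $\ln n$, which follows from Hobza's conditions. Under this assumption the reduced divergence tends to zero almost surely for every finite convex $\phi$ with $\phi(1)=0$. Its expectation tends to zero if its second moment grows at most polynomially in $n$. All its moments tend to zero if $\phi(t)+\phi(1/t)$ grows at most polynomially in $t$.

**Keywords:** Barron estimates, Add-one estimates, Divergences of Csiszár, Strong consistency, Consistency in expected divergence

**AMS Classification:** 62B10, 62G07, 62G20

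## 1 Introduction and basic concepts

Let $X_1,X_2,\ldots$ be independent observations with a common distribution $P$ on $(\mathcal X,\mathcal A)$, and let $Q$ be a known probability measure dominating $P$. For each $n$, let $\mathcal P_n=\{A_{n1},\ldots,A_{nm_n}\}$ be a measurable partition with $Q(A_{nj})=1/m_n$. Write

$$p_{nj}=P(A_{nj}),\qquad Y_{nj}=\sum_{i=1}^n \boldsymbol I(X_i\in A_{nj}),$$

so that $Y_{nj}$ is binomial with parameters $n$ and $p_{nj}$. The *Barron estimate* $\widetilde P_n$ mixes the histogram and $Q$ with weights $n/(n+m_n)$ and $m_n/(n+m_n)$. Its cell probabilities are therefore

$$\widetilde p_{nj}=\frac{Y_{nj}+1}{n+m_n}. \tag{1}$$

For a convex function $\phi$, the *reduced $\phi$-divergence* is the divergence of Csiszár (1967) between the restrictions of $\widetilde P_n$ and $P$ to the partition:

$$D_n=D_\phi\big(\widetilde P_n^{(n)},P^{(n)}\big)=\sum_{j=1}^{m_n}p_{nj}\,\phi\!\left(\frac{\widetilde p_{nj}}{p_{nj}}\right). \tag{2}$$

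The estimate goes back to Barron (1988). Its consistency was studied by Barron et al. (1992) for the total variation and the information divergences, by Györfi et al. (1998) for the $\chi^2$-divergence, and by Berlinet et al. (1998) for a class of $\phi$-divergences.

Hobza (2005) treated (2) under the conditions that $m_n\to\infty$, $m_n/n\to0$ and, for some $\beta\ge1$,

$$\liminf_{n\to\infty}\,m_n^\beta\min_j p_{nj}>0,\qquad m_n^{1+\beta}=o(n). \tag{3}$$

He took $\phi$ finite and convex on $(0,\infty)$, with $\phi(1)=\phi'(1)=0<\phi''(1)$ and with $\phi''$ Lipschitz near 1. His main results are the following three.

- $D_n\to0$ in probability (his Theorem 1).
- $\mathsf E D_n\to0$ if $\mathsf E D_n^2$ is bounded for large $n$ (his Theorem 2).
- $\mathsf E D_n^2$ is bounded for large $n$ if $\phi(t)+\phi(1/t)$ grows at most polynomially (his Proposition 2).

His proof takes nine lemmas. It compares $D_n$ with the $\chi^2$-divergence by a Taylor expansion, controls the remainder by third moments, and obtains uniform integrability from positive and negative binomial moments of high order.

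The proof below needs none of these steps. It bounds $D_n$ through the worst ratio between an estimated and a true cell probability. This ratio never exceeds $2n$, and it stays near 1 outside an event whose probability is smaller than every power of $1/n$. The three results follow directly from these two facts.

The ingredients are known. Hobza's Lemma 5 shows by Chebyshev's inequality that the ratios tend uniformly to 1 in probability, and he uses this to justify his expansion. Our tail estimate is the method of Chernoff (1952). Bounds on divergences in terms of extreme likelihood ratios, sharper than the one needed here, appear in Sason and Verdú (2016) and Binette (2019). The bound $p_{nj}/\widetilde p_{nj}\le2n$ is noted in Mourtada (2026).

Splitting off an exponentially improbable event is also a standard device. The closest work in this direction is Kamath et al. (2015), who found the asymptotic minimax risk for smooth $\phi$ when the number of cells is fixed and their probabilities are bounded away from zero. Our contribution is to show that, under (3), this device replaces the expansion and all the moment calculations.

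Section 2 contains the whole proof. The Appendix contains complements that the proof does not use.

## 2 Main results

Denote the smallest expected cell count by

$$\mu_n=n\min_{1\le j\le m_n}p_{nj}.$$

**$\phi$-assumptions.** The function $\phi$ is finite and convex on $(0,\infty)$, and $\phi(1)=0$.

**$\mathcal P_n$-assumption.** As $n\to\infty$, $\mu_n/\ln n\to\infty$.

**Remark 1** Hobza's conditions imply ours. Indeed, (3) gives, for some $c>0$ and all large $n$, both $\min_jp_{nj}\ge c\,m_n^{-\beta}$ and $m_n\le n^{1/(1+\beta)}$. Hence $\mu_n\ge c\,n^{1/(1+\beta)}$. The next three statements therefore contain his Theorem 1, Theorem 2 and Proposition 2, respectively.

**Theorem 1** *Under the $\phi$-assumptions and the $\mathcal P_n$-assumption, $D_n\to0$ almost surely.*

**Theorem 2** *Under the same assumptions, if $\mathsf E D_n^2=O(n^a)$ for some $a\ge0$, then $\mathsf E D_n\to0$.*

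**Proposition 1** *Under the same assumptions, if*

$$\phi(t)+\phi(1/t)=O(t^k)\quad\text{as }t\to\infty\text{ for some }k\in\mathbb N, \tag{4}$$

*then $\mathsf E D_n^r\to0$ for every $r>0$. In particular, $\mathsf E D_n^2$ is bounded for large $n$.*

We consider only $n$ so large that $\mu_n\ge1$. Since $\min_jp_{nj}\le1/m_n$, we have

$$m_n/n\le1/\mu_n\le1. \tag{5}$$

Define the worst ratio by

$$M_n=\max_{1\le j\le m_n}\max\left\{\frac{\widetilde p_{nj}}{p_{nj}},\ \frac{p_{nj}}{\widetilde p_{nj}}\right\}.$$

All $p_{nj}$ and $\widetilde p_{nj}$ lie in $[1/(2n),1]$, so $1\le M_n\le2n$.

Subtracting $\phi'_+(1)(t-1)$ from $\phi(t)$ affects neither (2) nor (4). We may thus assume $\phi\ge0$. By convexity, $\phi$ is then nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Consequently

$$\Phi(t)=\phi(t)+\phi(1/t),\qquad t\ge1,$$

is continuous and nondecreasing, with $\Phi(1)=0$. The sum (2) is an average of values of $\phi$ on $[1/M_n,M_n]$, and therefore

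$$0\le D_n\le\Phi(M_n)\le\Phi(2n). \tag{6}$$

**Lemma 1** *Under the $\mathcal P_n$-assumption, $\mathsf P(M_n>t)=O(n^{-K})$ for every $t>1$ and every $K>0$.*

**Proof.** Put $s=(1-1/t)/3$ and take $n$ so large that $1/\mu_n\le s$. Fix a cell, omit the indices, and write $\lambda=np\ge\mu_n$. For $u=\pm s$ we have $e^u-1-u\le s^2$, so

$$\mathsf E\,e^{u(Y-\lambda)}=\big(1+p(e^u-1)\big)^ne^{-u\lambda}\le e^{\lambda(e^u-1-u)}\le e^{s^2\lambda}.$$

By Markov's inequality,

$$\mathsf P\big(|Y-\lambda|>2s\lambda\big)\le2e^{s^2\lambda-2s^2\lambda}\le2e^{-s^2\mu_n}.$$

Both $1/\lambda$ and $m_n/n$ lie in $(0,s]$, the latter by (5). Hence, when $|Y-\lambda|\le2s\lambda$,

$$\left|\frac{\widetilde p}{p}-1\right|=\frac{|Y-\lambda+1-m_np|}{(n+m_n)p}\le\frac{|Y-\lambda|}{\lambda}+\left|\frac1\lambda-\frac{m_n}n\right|\le3s=1-\frac1t .$$

As $2-1/t\le t$, this places $\widetilde p/p$ in $[1/t,t]$. A union bound over the $m_n\le n$ cells gives $\mathsf P(M_n>t)\le2n\,e^{-s^2\mu_n}$. This is $O(n^{-K})$ because $\mu_n/\ln n\to\infty$. □

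**Proof of Theorem 1.** By Lemma 1 and the Borel–Cantelli lemma, $M_n\to1$ almost surely. By (6), $0\le D_n\le\Phi(M_n)\to0$ almost surely. □

**Proof of Theorem 2.** For $t>1$, (6) and the Schwarz inequality give

$$\mathsf E D_n\le\Phi(t)+\big(\mathsf E D_n^2\cdot\mathsf P(M_n>t)\big)^{1/2}.$$

The last term tends to zero by Lemma 1. Let $n\to\infty$ and then $t\downarrow1$. □

**Proof of Proposition 1.** For $t>1$, (6) gives

$$\mathsf E D_n^r\le\Phi(t)^r+\Phi(2n)^r\,\mathsf P(M_n>t).$$

By (4), $\Phi(2n)^r=O(n^{kr})$, so the last term tends to zero by Lemma 1. Let $n\to\infty$ and then $t\downarrow1$. □

**Remark 2** The same argument covers the two variants in Hobza's Remarks 3 and 4.

The reversed divergence $\sum_j\widetilde p_{nj}\,\phi(p_{nj}/\widetilde p_{nj})$ also satisfies (6), so all three statements hold for it.

For the histogram probabilities $Y_{nj}/n$, Lemma 1 holds with the term $|1/\lambda-m_n/n|$ deleted from its proof, and the ratios $Y_{nj}/(np_{nj})$ lie in $[0,n]$. Theorems 1 and 2 follow as before. Proposition 1 follows when $\phi(0)=\lim_{t\downarrow0}\phi(t)$ is finite and $\phi(t)=O(t^k)$, with $\phi(0)+\phi(n)$ in place of $\Phi(2n)$.

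## Appendix

Smoothness of $\phi$ played no part above. When it is present, Lemma 1 also yields the exact order of the expected error. The constant is the one found by Kamath et al. (2015) for a fixed number of cells.

**Theorem 3** *Let the assumptions of Proposition 1 hold, including (4). If $m_n\ge2$ and $\phi$ is twice differentiable at 1, then*

$$\frac{n}{m_n-1}\,\mathsf E D_n\longrightarrow\frac{\phi''(1)}2 .$$

**Proof.** Normalize $\phi$ as in Section 2, put $b=\phi''(1)/2$, and let $\chi_n^2$ denote (2) for the function $(x-1)^2$. Given $\varepsilon>0$, choose $t>1$ such that $|\phi(x)-b(x-1)^2|\le\varepsilon(x-1)^2$ on $[1/t,t]$. Using $M_n\le2n$, (4) and Lemma 1, we get

$$|\mathsf E D_n-b\,\mathsf E\chi_n^2|\le\varepsilon\,\mathsf E\chi_n^2+\big(\Phi(2n)+4bn^2\big)\mathsf P(M_n>t)=\varepsilon\,\mathsf E\chi_n^2+o(1/n).$$

The binomial mean and variance give

$$(n+m_n)^2\,\mathsf E\chi_n^2=n(m_n-1)+\sum_j\frac{(1-m_np_{nj})^2}{p_{nj}}.$$

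The last sum equals $\sum_jp_{nj}^{-1}-m_n^2$, so it lies between 0 and $nm_n/\mu_n=o(n(m_n-1))$. Together with (5), this shows that $n\,\mathsf E\chi_n^2/(m_n-1)\to1$. Since $\varepsilon$ is arbitrary, the assertion follows. □

**Remark 3** In Theorem 1 the $\mathcal P_n$-assumption cannot be weakened to $\liminf\mu_n/\ln n>0$. Take $P=Q$ and $m_n=\lceil2n/\ln n\rceil$, so that $\mu_n\sim\frac12\ln n$.

The number of empty cells has mean $m_n(1-1/m_n)^n=n^{1/2+o(1)}$. Its variance is at most its mean, because $(1-2/m_n)^n\le(1-1/m_n)^{2n}$. Thus some cell is empty with probability tending to one. In such a cell $\widetilde p_{nj}/p_{nj}=1/(1+\mu_n)$.

For the nonnegative convex function $\phi(t)=e^{3/t}-e^3+3e^3(t-1)$, that cell alone contributes $n^{1/2+o(1)}$ to (2). Hence $D_n\to\infty$ in probability.

**Remark 4** The appendix of Hobza (2005) concerns a separate, deterministic question. It asks whether $D_\phi(P,P_n)\to0$, where the $Q$-density $p_n$ of $P_n$ is the cellwise average of $p=dP/dQ$. His main results do not depend on the answer, and we do not reprove it.

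We note that his Theorem 3, which addresses this question, needs a growth restriction on $\phi$. Let $Q$ be uniform on $(0,1)$, let the partitions be dyadic, and take $p(x)=\frac34x^{-1/4}$ and $\phi(t)=t^4-4t+3$. Since $p\ge3/4$ and $p\in L_3(Q)$, the hypotheses of that theorem hold by his Remark 9 and Proposition 4. Yet $D_\phi(P,P_n)=\int p^4p_n^{-3}\,dQ-1=\infty$ for every $n$.
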